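\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Solve}{\operatorname{Solve}}

\title{Hidden DC decompositions:\\ oracle complexity of locating all local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a smooth objective in fixed dimension $n\ge2$ has a difference of convex (DC) decomposition $f=g-h$ in which the curvature of $h$ is bounded and confined to a subspace of dimension $d\ge1$. If the subspace is given, about $\epsilon^{-d/2}$ first-order oracle calls locate every local minimum to accuracy $\epsilon$. We prove that if only its existence is known, the randomized complexity on the ball is $\epsilon^{-(n+d)/4}$, up to logarithms. The worst case is taken over objectives whose first three derivatives are bounded by a sufficiently large polynomial in $1/\epsilon$. More generally, hiding a quadratic second component with Hessian $B$ costs as much as replacing $B$ by $B+\sqrt{\epsilon\|B\|}\,I$. The upper bound holds on every convex body and is attained by a zero-error method in which all candidate decompositions share their cuts. For global minimization alone, the same method is optimal up to logarithms and a factor $\epsilon^{-1/2}$, for all $n$ and $d$.
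\end{abstract}

\section{Introduction}

Global optimization becomes cheaper when the nonconvexity of the objective lies in a few directions. Pirani \cite{Pirani2026} measures this by the \emph{effective curvature dimension} of a DC component, which is the dimension spanned by the ranges of its Hessians. The least value over all smooth decompositions is shown there to be attained by a quadratic component. For the second component of $f=g-h$ on a convex set $X$, it is the least rank of a matrix $B\succeq0$ such that
\begin{equation}\label{eq:majorant}
 \nabla^2f(x)+B\succeq0\qquad(x\in X).
\end{equation}
We call such a $B$ a \emph{majorant}. Let $b_1\ge\dots\ge b_n$ be its eigenvalues. On the unit ball, the packing bound of \cite{Pirani2026} for the number of cuts of $h(x)=\frac12x^\top Bx$ has the order of
\begin{equation}\label{eq:K}
 K_\epsilon(b):=\prod_{i=1}^n\left(\frac{b_i+\epsilon}{\epsilon}\right)^{1/2}.
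\end{equation}
Each cut of $h$ leaves a convex problem, so about $\epsilon^{-d/2}$ convex problems suffice when $B$ has rank $d$.

This count assumes that $B$ is available. As noted in \cite{Pirani2026}, the minimum-rank characterization comes without an efficient way to find it. Yet the minimum rank is a property of $f$ alone. We ask how much it says about the difficulty of $f$ when an algorithm can evaluate $f$ and $\nabla f$, and knows only that a good decomposition exists. Trying every subspace in a $\sqrt\epsilon$-net is no cheaper than the grid of $\epsilon^{-n/2}$ points that ignores the structure.

We determine the answer, up to logarithms, for the task of locating every local minimum to accuracy $\epsilon$. With $B$ given, this task costs $K_\epsilon(b)$ oracle calls. With $B$ hidden, it costs
\begin{equation}\label{eq:Q}
 Q_\epsilon(b):=\prod_{i=1}^n\left(\frac{b_i+\sqrt{\epsilon b_1}}{\epsilon}\right)^{1/2}.
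\end{equation}
Here $n\ge2$ is fixed and algorithms may be randomized. The upper bound holds on any convex body in the unit ball. A bound $M$ on the first three derivatives of $f$ enters it only through a logarithm. The lower bound holds on the ball when $b_1/\epsilon$ is large and $M$ is at least a constant multiple of $b_1^{3/2}\epsilon^{-1/2}$.

For rank $d\ge1$, formula \eqref{eq:Q} gives $\epsilon^{-(n+d)/4}$, the geometric mean of the informed cost and the cost of the grid. The same number of calls yields a global $\epsilon$-minimizer. For that smaller task we prove a lower bound of order $\epsilon^{-(n+d-2)/4}$, and we do not close the remaining gap. For majorants with $b_n\ge\sqrt{\epsilon b_1}$, both tasks are settled, and hiding the decomposition costs only logarithmic factors.

The method never identifies $B$. It keeps a set of hypotheses, each consisting of a candidate majorant and a possible location of a stationary point. It solves a proximal subproblem for a random hypothesis and applies the resulting cut to all of them. The main step is to show that, unless candidates are being refuted quickly, one cut disposes of a fraction of about $1/Q_\epsilon(b)$ of the hypotheses, however they are distributed. The density of the sampled cut is controlled by a Jacobian that is polynomial in the candidate matrix. An exchangeability argument replaces this matrix by an independent candidate, and the area formula then bounds all the densities by one measure of small mass.

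Methods for known low-rank nonconvexity are classical \cite{KonnoThachTuy1997,Vavasis1992}, and the polyhedral DC methods of \cite{LohneWagner2017,PiraniUlus2023} also take the decomposition as input. Random embeddings handle an unknown subspace when $f$ is constant in the remaining directions \cite{WangEtAl2016,CartisOtemissov2022}. Here $f$ is only convex in those directions. Finding all local minima is the aim of multistart methods \cite{RinnooyKanTimmer1987}. Our lower bounds follow the classical scheme of hiding a perturbation \cite{NemirovskyYudin1983}; see \cite{SuZhangZhao2026} for a recent use with an unknown direction. The upper bound borrows three ideas. Running a convex method until it exhibits nonconvexity comes from \cite{CarmonEtAl2017,Hinder2018}. Spacing support points in proximal coordinates goes back to Minty \cite{Minty1962} and Dudley \cite{Dudley1974}. The exchangeability lemma is a random form of the Auerbach basis, or barycentric spanner \cite{AwerbuchKleinberg2008}. Our contribution is the sharing of cuts between decompositions and the resulting formula \eqref{eq:Q}.

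\section{Hidden majorants and the oracle model}

Fix $n\ge2$. The letters $c$ and $C$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $n$. Let $\Ball$ be the closed Euclidean unit ball, and let $X\subset\Ball$ be compact and convex with nonempty interior. We write $N_X(x)$ for its normal cone, $\Pi$ for the Euclidean projection onto $X$, and $\|u\|_A=(u^\top Au)^{1/2}$.

Let $b=(b_1,\dots,b_n)$ with $b_1\ge\dots\ge b_n\ge0$, and let $0<\epsilon\le b_1\le M$. The class $\Fcal(b,M)$ consists of the functions $f$ that are $C^2$ near $X$ and have the following two properties.
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item Inequality \eqref{eq:majorant} holds for some symmetric $B$ with eigenvalues $b$.
\item On $X$, we have $\|\nabla f\|\le M$ and $\|\nabla^2f\|\le M$, and $\nabla^2f$ is $M$-Lipschitz.
\end{enumerate}
An algorithm knows $X$, $b$, $M$ and $\epsilon$. An oracle call at $x\in X$ returns $f(x)$ and $\nabla f(x)$. Arithmetic is exact, and only oracle calls are counted. Every output point must have been queried.

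A point $s\in X$ is \emph{stationary} if $0\in\nabla f(s)+N_X(s)$. Its \emph{$\epsilon$-basin} is the connected component of
\[
 \{x\in X:f(x)\le f(s)+\epsilon\}
\]
that contains $s$. A list of points is \emph{$\epsilon$-complete} if it meets the $\epsilon$-basin of every local minimizer of $f$ on $X$. This is the meaning of locating all local minima. The best point of an $\epsilon$-complete list is a global $\epsilon$-minimizer.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a randomized algorithm that, for every $f\in\Fcal(b,M)$, stops after an expected number of at most
\[
 C\,Q_\epsilon(b)\log^3(2M/\epsilon)
\]
oracle calls. Its output list always meets the $\epsilon$-basin of every stationary point. In particular, the list is $\epsilon$-complete and contains a global $\epsilon$-minimizer.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $X=\Ball$, $b_1\ge C\epsilon$ and $M\ge Cb_1^{3/2}\epsilon^{-1/2}$. Consider a randomized algorithm that succeeds with probability at least $2/3$ on every $f\in\Fcal(b,M)$. Its worst-case expected number of oracle calls is at least
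\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $c\,Q_\epsilon(b)$, if it must return an $\epsilon$-complete list;
\item $c\,Q_\epsilon(b)\sqrt{\epsilon/b_1}$, if it must return a global $\epsilon$-minimizer;
\item $c\,K_\epsilon(b)$ for either task, even if $B$ is given.
\end{enumerate}
The hard instances are $C^\infty$, and the bounds persist if the oracle returns derivatives of all orders.
\end{theorem}

Dividing $f$, $b$ and $M$ by $\epsilon$, we assume until Section~\ref{sec:dimension} that $\epsilon=1$. Then $1\le b_1\le M$. Set
\[
 \lambda=\sqrt{b_1},\qquad \Lambda=\log(2M),\qquad
 Q=Q_1(b)=\prod_{i=1}^n(b_i+\lambda)^{1/2}\ge\lambda^{(n+1)/2}.
\]

\section{Proximal cuts and curvature witnesses}

A symmetric matrix $A$ is \emph{admissible} if $8I\preceq A\preceq16MI$. It is \emph{valid} if, in addition, $\nabla^2f\succeq-A/8$ on $X$. A vector $u$ is a \emph{witness against} $A$ if
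\[
 u^\top\nabla^2f(x)u<-\tfrac12\|u\|_A^2\qquad\text{for some }x\in X.
\]
Comparing the two definitions gives
\begin{equation}\label{eq:witness}
 \|u\|_{A'}>2\|u\|_A\qquad
 \text{if $u$ is a witness against $A$ and $A'$ is valid.}
\end{equation}
In particular, there is no witness against a valid matrix.

We call the elements of
\[
 \Gamma:=\{(x,\xi):x\in X,\ \xi\in\nabla f(x)+N_X(x)\}
\]
\emph{cuts}. The set $\Gamma$ does not depend on a decomposition. For every valid $A$, the cut $(x,\xi)$ supplies a supporting plane with slope $\xi+Ax$ to the convex function $f+\frac12\|\cdot\|_A^2$ on $X$. For $p=(x,\xi)$, define its proximal center and its residual by
\[
 T_Ap:=x+A^{-1}\xi,\qquad r_A(p):=\|T_Ap-x\|_A=\|\xi\|_{A^{-1}}.
\]
Thus $T_Ap=z$ implies that $x$ is stationary for $f+\frac12\|\cdot-z\|_A^2$ on $X$. Two cuts $p=(x,\xi)$ and $p'=(x',\xi')$ are \emph{$A$-compatible} if
\[
 \|x-x'\|_A\le2\|T_Ap-T_Ap'\|_A.
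\]
In that case the triangle inequality gives
\begin{equation}\label{eq:residual}
 |r_A(p)-r_A(p')|\le3\|T_Ap-T_Ap'\|_A.
\end{equation}

\begin{lemma}\label{lem:compatible}
If $p$ and $p'$ are not $A$-compatible, then $x-x'$ is a witness against $A$.
\end{lemma}
\begin{proof}
Let $u=x-x'$. Monotonicity of the normal cone gives
\[
 \langle\nabla f(x)-\nabla f(x'),u\rangle
 \le\langle\xi-\xi',u\rangle
 =\langle A(T_Ap-T_Ap'),u\rangle-\|u\|_A^2<-\tfrac12\|u\|_A^2.
\]
Apply the mean value theorem on $[x',x]$.
\end{proof}

A \emph{hypothesis} is a pair $(A,z)$ with $A$ admissible and $z\in X$. A cut $p$ \emph{settles} it if
\begin{equation}\label{eq:settle}
 \|T_Ap-z\|_A\le\tfrac1{10}\bigl(1+r_A(p)\bigr).
\end{equation}
Once $p$ is known, this test needs no oracle call.

\begin{lemma}\label{lem:sound}
Let $A$ be valid, let $s$ be stationary, and suppose that $\|s-z\|_A\le1/10$. If $p=(x,\xi)$ settles $(A,z)$, then $x$ lies in the $1$-basin of $s$.
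\end{lemma}
\begin{proof}
The cut $(s,0)$ has center $s$ and residual zero. By Lemma~\ref{lem:compatible} it is $A$-compatible with $p$. Put $t=\|T_Ap-s\|_A$. Then $\|x-s\|_A\le2t$ and $r_A(p)\le3t$. Hence \eqref{eq:settle} gives $t\le\frac1{10}+\frac1{10}(1+3t)$, so $t\le2/7$.

The function $\phi=f+\frac12\|\cdot-s\|_A^2$ is convex on $X$, and $A(T_Ap-s)$ is a subgradient at $x$ relative to $X$. Therefore
\[
 \phi(x)\le\phi(s)+\langle A(T_Ap-s),x-s\rangle\le f(s)+2t^2\le f(s)+1.
\]
By convexity, $f\le\phi\le f(s)+1$ on the whole segment $[s,x]$.
\end{proof}

We need a subproblem solver whose cost is bounded even when $A$ is not valid. Fix
\[
 \gamma=\frac1{1000\,nM},\qquad \eta=\frac{\gamma}{21M}.
\]
All choices left open below are made by fixed Borel rules.

\begin{lemma}[Subproblem solver]\label{lem:solve}
There is a deterministic procedure $\Solve(A,z)$, defined for admissible $A$ and $\|z\|\le8M$, that makes $O(\Lambda)$ oracle calls. It returns either a witness against $A$, or a cut $p=(x,\xi)$ at a queried point $x$ with the following properties.
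\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\|T_Ap-z\|_A\le\gamma$.
\item $T_A$ is injective on $\{(x',\xi')\in\Gamma:\|x'-x\|\le1/M\}$.
\item This set contains a cut $\bar p=(\bar x,\bar\xi)$ with $T_A\bar p=z$. For every admissible $A'$,
\[
 \|\bar x-x\|\le\gamma,\qquad
 \|T_{A'}\bar p-T_{A'}p\|_{A'}\le\gamma,\qquad
 |r_{A'}(\bar p)-r_{A'}(p)|\le\gamma.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi=f+\frac12\|\cdot-z\|_A^2$. On $X$ its gradient has norm at most $G=145M^2$ and Lipschitz constant at most $\ell=17M$. Put $\Delta=\eta^2/(8\ell)$ and $t=\Delta/(4G)$.

Run the center of gravity method from $X_0=X$. At step $j$, query the centroid $x_j$ of $X_{j-1}$ and set
\[
 X_j=\{y\in X_{j-1}:\langle\nabla\phi(x_j),y-x_j\rangle\le0\}.
\]
If $\nabla\phi(x_j)=0$, stop and set $\hat x=x_j$. Otherwise Gr\"unbaum's inequality \cite{Grunbaum1960} gives $\vol X_j\le(1-1/e)\vol X_{j-1}$. After $k=O(\Lambda)$ steps we have $\vol X_k<t^n\vol X$, and we let $\hat x$ be the queried point with the least value of $\phi$. Then query
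\[
 x=\Pi\bigl(\hat x-\nabla\phi(\hat x)/\ell\bigr).
\]

Suppose first that $\|x-\hat x\|>\eta/(2\ell)$. The descent inequality for a projected gradient step gives
$\phi(x)\le\phi(\hat x)-\frac\ell2\|x-\hat x\|^2<\phi(\hat x)-\Delta$.
By comparison of volumes, $(1-t)x+tX$ contains a point $y\notin X_k$. Since $\|y-x\|\le2t$, we have $\phi(y)<\phi(\hat x)$. Thus, for some $j$,
\[
 \phi(y)<\phi(x_j)\quad\text{and}\quad\langle\nabla\phi(x_j),y-x_j\rangle>0.
\]
So $\phi$ has negative second derivative somewhere on $[x_j,y]$. Return the witness $y-x_j$.

Suppose now that $\|x-\hat x\|\le\eta/(2\ell)$. The vector $\nu=\ell(\hat x-x)-\nabla\phi(\hat x)$ lies in $N_X(x)$. With $\xi=\nabla f(x)+\nu$,
\begin{equation}\label{eq:near}
 \|\xi+A(x-z)\|=\|\nabla\phi(x)+\nu\|\le2\ell\|x-\hat x\|\le\eta,
\end{equation}
which gives (a). Next take gradient differences at $x$ along $n$ independent directions into $X$. Since $\nabla^2f$ is $M$-Lipschitz, short enough steps yield a symmetric $H$ with $\|H-\nabla^2f(x)\|\le1$. If $u^\top(H+\frac58A)u<0$ for some $u$, then $u$ is a witness because $I\preceq A/8$, and we return it. Otherwise return $p=(x,\xi)$.

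In the last case, $\nabla^2f\succeq-\frac58A-2I\succeq-\frac78A$ on $X'=X\cap(x+M^{-1}\Ball)$. Hence $\nabla^2\phi\succeq I$ on $X'$. Any two cuts $p',p''$ based in $X'$ therefore satisfy
\[
 \langle A(T_Ap'-T_Ap''),x'-x''\rangle\ge\|x'-x''\|^2.
\]
Equal centers force equal base points, and then equal slopes. This proves (b).

Let $\bar x$ minimize $\phi$ on $X'$. Strong convexity, optimality of $\bar x$ and \eqref{eq:near} give
\[
 \|x-\bar x\|^2\le\langle\nabla\phi(x)-\nabla\phi(\bar x),x-\bar x\rangle
 \le\langle\nabla\phi(x)+\nu,x-\bar x\rangle\le\eta\|x-\bar x\|.
\]
As $\eta<1/M$, the point $\bar x$ is stationary for $\phi$ on $X$. So $\bar p=(\bar x,A(z-\bar x))$ is a cut with center $z$. By \eqref{eq:near}, $\|\bar\xi-\xi\|\le17M\eta$. For admissible $A'$ it follows that
$\|\bar x-x\|_{A'}+\|\bar\xi-\xi\|_{(A')^{-1}}\le21M\eta=\gamma$,
which proves (c).
\end{proof}

We call $\bar p$ the \emph{exact cut} behind $p$. It is used only in the analysis.

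\begin{proposition}[Given majorant]\label{prop:known}
If $B$ is given, then $O(K_1(b)\Lambda)$ oracle calls produce a $1$-complete list.
\end{proposition}
\begin{proof}
The matrix $A=8(B+I)$ is valid. Take a $\frac1{10}$-net of $X$ in $\|\cdot\|_A$ with $O(\sqrt{\det A})=O(K_1(b))$ points. At each net point $z$, $\Solve(A,z)$ returns a cut that settles $(A,z)$. Apply Lemma~\ref{lem:sound}.
\end{proof}

\section{Adaptive elimination of hypotheses}

Let $\mathcal O$ be a $1/(2\lambda)$-net of the orthogonal group in operator norm, and define the set of \emph{candidates}
\[
 \Acal=\{8\,O\diag(b_1+\lambda,\dots,b_n+\lambda)\,O^\top:O\in\mathcal O\}.
\]
Every candidate is admissible and satisfies
\begin{equation}\label{eq:candidates}
 8\lambda I\preceq A\preceq16\lambda^2I,\qquad \det A=8^nQ^2.
\end{equation}
Some candidate is valid. Indeed, some $O\in\mathcal O$ satisfies $\|B-O\diag(b)O^\top\|\le b_1/\lambda=\lambda$, and then $B\preceq A/8$.

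Let $Z\subset X$ be a Euclidean $1/(40\lambda)$-net of $X$. By \eqref{eq:candidates}, it is a $\frac1{10}$-net in $\|\cdot\|_A$ for every candidate $A$. Both nets can be chosen so that $\log|\Acal\times Z|=O(\Lambda)$.

\begin{center}
\begin{minipage}{0.94\textwidth}
\hrule\vspace{0.4em}
\textbf{Algorithm 1: Shared proximal cuts}

\smallskip
Start with $\Hcal=\Acal\times Z$ and an empty list. While $\Hcal\ne\emptyset$, perform the following \emph{trial}.
\begin{enumerate}[leftmargin=2em,itemsep=0.15em]
\item Draw $(A,z)$ and $(A',z')$ independently and uniformly from $\Hcal$.
\item Compute $p_0=\Solve(A,z)$ and set $R=\frac1{20}(1+r_A(p_0))$.
\item Draw $y$ uniformly from $\{y:\|y-z\|_A\le R\}$. Compute $p=(x,\xi)=\Solve(A,y)$, and check that $p$ and $p_0$ are $A$-compatible.
\item Add $x$ to the list. Delete from $\Hcal$ every hypothesis that $p$ settles.
\item Let $y'$ be a point of the lattice $\gamma(A')^{-1/2}\mathbb Z^n$ nearest to $T_{A'}p$ in $\|\cdot\|_{A'}$. Compute $p'=\Solve(A',y')$, and check that $p$ and $p'$ are $A'$-compatible.
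\end{enumerate}
If a call to $\Solve$ or a failed check produces a witness $u$ against a matrix $A_0$, end the trial at once. In that case delete every hypothesis whose matrix $A_1$ satisfies $\|u\|_{A_1}\le2\|u\|_{A_0}$.
\vspace{0.4em}\hrule
\end{minipage}
\end{center}

Step~5 adds nothing to the list. It tests whether an independent candidate leads back to the same cut, and it is the source of the injectivity used in the next section.

For a hypothesis $\alpha=(A,z)$ at which Step~2 returns a cut, the radius $R=R_\alpha$ depends only on $\alpha$ and $f$. Since $r_A(p_0)\le8\lambda+\gamma$, we have $\frac1{20}\le R_\alpha\le\frac\lambda2$. Define
\[
 E_\alpha=\{q\in\Gamma:\|T_Aq-z\|_A\le R_\alpha,\quad 16R_\alpha\le1+r_A(q)\le24R_\alpha\}.
\]
For all other hypotheses set $E_\alpha=\emptyset$.

\begin{lemma}\label{lem:cell}
If a trial draws $\alpha=(A,z)$ and passes Step~3, then $\bar p\in E_\alpha$. Moreover, $p$ settles every hypothesis $\beta\in\Hcal$ with $\bar p\in E_\beta$. All targets passed to $\Solve$ have norm at most $8M$.
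\end{lemma}
\begin{proof}
Lemma~\ref{lem:solve}(a) gives $\|T_Ap-T_Ap_0\|_A\le R+2\gamma$. By \eqref{eq:residual} and Lemma~\ref{lem:solve}(c), both $r_A(p)$ and $r_A(\bar p)$ differ from $r_A(p_0)=20R-1$ by at most $3R+7\gamma\le4R$. Since $T_A\bar p=y$, this shows $\bar p\in E_\alpha$.

If $\bar p\in E_\beta$ with $\beta=(A_1,z_1)$, then Lemma~\ref{lem:solve}(c) gives
\[
 \|T_{A_1}p-z_1\|_{A_1}\le R_\beta+\gamma\le\tfrac1{10}(16R_\beta-\gamma)\le\tfrac1{10}\bigl(1+r_{A_1}(p)\bigr).
\]
Finally, $\|y\|\le1+R$ and $\|\xi\|\le4\lambda r_A(p)\le96\lambda R$. Hence $\|y'\|\le1+12R+n\gamma\le8M$.
\end{proof}

\begin{lemma}[Number of witnesses]\label{lem:count}
At most $W=C\lambda^{(n-1)/2}\Lambda$ trials end with a witness.
\end{lemma}
\begin{proof}
Normalize witnesses to unit length, and partition the sphere into $O(\lambda^{(n-1)/2})$ sets of diameter at most $1/(8\sqrt\lambda)$. Suppose that a witness $u$ against $A_0$ and a later witness $v$ against $A_1$ lie in the same set. Then \eqref{eq:candidates} gives
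$\|u-v\|_{A_1}\le\frac12\sqrt\lambda\le\frac14\|u\|_{A_1}$.
Since $A_1$ survived the deletion caused by $u$,
\[
 \|v\|_{A_1}\ge\tfrac34\|u\|_{A_1}>\tfrac32\|u\|_{A_0}.
\]
All these norms lie in $[\sqrt{8\lambda},4\lambda]$. Each set therefore receives $O(\Lambda)$ witnesses.
\end{proof}

\section{Sharing of cuts between decompositions}

The surviving hypotheses can form a very irregular set. The next lemma needs no regularity, and it allows the polynomial to depend on the first matrix in any way.

\begin{lemma}[Exchange of candidates]\label{lem:exchange}
Let $\mathcal P$ be a space of real functions on $\Acal$ of dimension at most $m$. Let $A,A'$ be identically distributed random elements of $\Acal$, and let $P$ be a random element of $\mathcal P$. If $A'$ is independent of $(A,P)$, then
\[
 \mathbb P\bigl(|P(A)|\le m|P(A')|\bigr)\ge\frac1{m(m+1)}.
\]
\end{lemma}
\begin{proof}
Put $A_0=A$, and let $A_1,\dots,A_m$ be independent copies of $A'$, independent of $(A,P)$. The $m+1$ evaluation functionals at $A_0,\dots,A_m$ are linearly dependent on $\mathcal P$. Dividing a dependence by a coefficient of largest absolute value expresses one functional through the others with coefficients in $[-1,1]$. By symmetry, the functional at $A_0$ has such an expression with probability at least $1/(m+1)$. On that event, $|P(A_0)|\le m|P(A_j)|$ for some $j\ge1$. Each triple $(A_0,P,A_j)$ has the law of $(A,P,A')$, so a union bound completes the proof.
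\end{proof}

We identify $\Gamma$ with $\R^n$ through the normal map \cite{Robinson1992}
\[
 w\longmapsto\bigl(x(w),\xi(w)\bigr)=\bigl(\Pi w,\ \nabla f(\Pi w)+w-\Pi w\bigr),
\]
which is a Lipschitz bijection. Put
\[
 Y_A(w)=\xi(w)+Ax(w)=A\,T_Aw,\qquad
 J_w(A)=\det\bigl(D\xi(w)+A\,Dx(w)\bigr),
\]
with $J_w=0$ on the null set where a derivative fails to exist. Each $J_w$ is a polynomial of degree at most $n$ in the entries of $A$. Let $m=m(n)$ be the dimension of the space of such polynomials, and put $\kappa=1/(2m(m+1))$. The area formula for Lipschitz maps \cite{EvansGariepy2015} states that, for every Borel set $S\subset\R^n$,
\begin{equation}\label{eq:area}
 \int_S|J_w(A)|\,dw=\int_{\R^n}\#\{w\in S:Y_A(w)=v\}\,dv.
\end{equation}

\begin{lemma}[Mass of reproducible cuts]\label{lem:mass}
For each candidate $A'$ there is a closed set $G(A')\subset\Gamma$ with two properties. If a trial with second matrix $A'$ ends without a witness, then $\bar p\in G(A')$. For every $\sigma\ge1/20$, the set
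$G_\sigma(A')=\{w\in G(A'):\|\xi(w)\|\le96\lambda\sigma\}$
satisfies
\[
 \int_{G_\sigma(A')}|J_w(A')|\,dw\le C\sigma^nQ^2.
\]
\end{lemma}
\begin{proof}
Consider the finitely many points $y'\in\gamma(A')^{-1/2}\mathbb Z^n$ of norm at most $8M$ at which $\Solve(A',y')$ returns a cut. Denote its base point by $x_{y'}$. Let $G(A')$ be the union of the sets
\[
 \{w:\|x(w)-x_{y'}\|\le1/M,\quad\|T_{A'}w-y'\|_{A'}\le n\gamma\}.
\]
Suppose that a trial passes Step~5. Then $\|T_{A'}p-y'\|_{A'}\le\gamma\sqrt n/2$. By Lemma~\ref{lem:solve}, both $\|T_{A'}\bar p-y'\|_{A'}$ and $\|T_{A'}p-T_{A'}p'\|_{A'}$ are at most $(1+\sqrt n/2)\gamma\le n\gamma$. Compatibility gives $\|\bar x-x_{y'}\|\le(2n+1)\gamma\le1/M$. Hence $\bar p\in G(A')$.

By Lemma~\ref{lem:solve}(b), $T_{A'}$ is injective on each set of the union. A given value is within $n\gamma$ of at most $(2n+1)^n$ lattice points. So $Y_{A'}$ is at most $(2n+1)^n$-to-one on $G(A')$. By \eqref{eq:candidates},
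\[
 Y_{A'}\bigl(G_\sigma(A')\bigr)\subset A'\Ball+96\lambda\sigma\Ball\subset(1+12\sigma)A'\Ball,
\]
and the last set has volume at most $C\sigma^nQ^2$. Apply \eqref{eq:area}.
\end{proof}

The last inclusion explains the shift by $\lambda$ in \eqref{eq:Q}. A cut of bounded residual for one candidate can have a slope of size $\lambda$, and the ellipsoid $A'\Ball$ of every other candidate must absorb that slope.

\begin{proposition}[Sharing of cuts]\label{prop:sharing}
Let $\Hcal\subset\Acal\times Z$ be any nonempty set. Either a trial started from $\Hcal$ produces a witness with probability at least $\kappa$, or the expected fraction of $\Hcal$ deleted in Step~4 is at least $\theta=c/(Q\Lambda)$.
\end{proposition}
\begin{proof}
Assume that a witness has probability less than $\kappa$. For $\alpha=(A,z)\in\Hcal$, define a measure on $\Gamma$ by
\[
 \omega_\alpha(S)=\mathbb P(\text{the trial passes Step~3 and }\bar p\in S\mid\text{the first hypothesis is }\alpha).
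\]
By Lemma~\ref{lem:cell} it is concentrated on $E_\alpha$. We have $Y_A(\bar p)=Ay$, and $Ay$ is uniform on an ellipsoid of volume $R_\alpha^n\sqrt{\det A}\,\vol\Ball$. If $\omega_\alpha\ne0$, it follows from \eqref{eq:candidates} and \eqref{eq:area} that
\begin{equation}\label{eq:density}
 \omega_\alpha(S)\le\frac{C\vol Y_A(S)}{R_\alpha^nQ}\le\frac C{R_\alpha^nQ}\int_S|J_w(A)|\,dw.
\end{equation}

Let $P=J_{\bar p}$ if the trial passes Step~3, and let $P=0$ otherwise. Steps~2 and~3 do not use $A'$, so Lemma~\ref{lem:exchange} gives $|P(A)|\le m|P(A')|$ with probability at least $2\kappa$. With probability at least $\kappa$, this inequality holds and no witness appears. By Lemma~\ref{lem:mass}, the trial then passes Step~3 with $\bar p$ in
\[
 S(A,A')=\{w\in G(A'):|J_w(A)|\le m|J_w(A')|\}.
\]
By independence, we can therefore fix one candidate $A'$ such that the restrictions $\omega'_\alpha$ of $\omega_\alpha$ to $S(A,A')$ satisfy
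\begin{equation}\label{eq:retained}
 \frac1{|\Hcal|}\sum_{\alpha\in\Hcal}\omega'_\alpha(\Gamma)\ge\kappa.
\end{equation}

Let $\sigma$ run over the $O(\Lambda)$ numbers $2^j/20\le\lambda$ with $j\ge0$. Define the measure
\[
 d\pi=\sum_\sigma\frac{\mathbf 1_{G_\sigma(A')}(w)}{\sigma^nQ}\,|J_w(A')|\,dw.
\]
Lemma~\ref{lem:mass} gives $\pi(\Gamma)\le CQ\Lambda$. If $\sigma/2<R_\alpha\le\sigma$, every cut in $E_\alpha$ has slope of norm at most $4\lambda\cdot24\sigma$. Hence $\omega'_\alpha$ is concentrated on $G_\sigma(A')$. By \eqref{eq:density} and the definition of $S(A,A')$, it has a density $\varphi_\alpha$ with respect to $\pi$ that satisfies
\[
 0\le\varphi_\alpha\le C\,\mathbf 1_{E_\alpha}.
\]

Let $\varphi$ be the average of $\varphi_\alpha$ over $\Hcal$. By Lemma~\ref{lem:cell}, a hypothesis $\beta$ is deleted in Step~4 with probability at least $\int_{E_\beta}\varphi\,d\pi$. Averaging over $\beta$, and using the Cauchy--Schwarz inequality and \eqref{eq:retained}, we obtain
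\[
 \frac1{|\Hcal|}\sum_{\beta\in\Hcal}\int_{E_\beta}\varphi\,d\pi
 \ge\frac1C\int\varphi^2\,d\pi
 \ge\frac{\kappa^2}{C\pi(\Gamma)}\ge\frac c{Q\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k$ be the number of witnesses found so far. By Lemma~\ref{lem:count}, the potential
\[
 \frac{W-k}\kappa+\frac1\theta\sum_{j=1}^{|\Hcal|}\frac1j
\]
is nonnegative, and neither term ever increases. Deleting a fraction $\delta$ of $\Hcal$ lowers the sum by at least $\delta$. By Proposition~\ref{prop:sharing}, each trial lowers the potential by at least one in conditional expectation. The expected number of trials is thus at most the initial potential, which is
\[
 O\bigl(\lambda^{(n-1)/2}\Lambda+Q\Lambda^2\bigr)=O(Q\Lambda^2).
\]
Each trial makes $O(\Lambda)$ oracle calls.

For correctness, let $A$ be a valid candidate and let $s$ be stationary. Choose $z\in Z$ with $\|s-z\|_A\le1/10$. By \eqref{eq:witness}, no witness deletes $(A,z)$. Since $\Hcal$ is empty at termination, some cut settled $(A,z)$ in Step~4. Its base point is on the list, and it lies in the $1$-basin of $s$ by Lemma~\ref{lem:sound}.
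\end{proof}

\section{Sharpness of the oracle bounds}

In this section $X=\Ball$. Fix a $C^\infty$ function $\psi:\R^n\to[0,1]$, supported in the interior of $\Ball$, with $\psi(0)=1$. Choose $C_0\ge1$ with $\|\nabla^2\psi\|\le C_0$, and put $\rho=4C_0$. For $A\succ0$ and a center $v$, define
\[
 \psi_{A,v}(x)=4\rho\,\psi\bigl(A^{1/2}(x-v)/\rho\bigr),\qquad
 E(A,v)=\{x:\|x-v\|_A\le\rho\}.
\]
This function is supported in the interior of $E(A,v)$, and
\begin{equation}\label{eq:bump}
 \psi_{A,v}(v)=4\rho,\qquad -A\preceq\nabla^2\psi_{A,v}\preceq A.
\end{equation}
If $A\preceq2\lambda^2I$, its first three derivatives are $O(\lambda^3)$.

\begin{lemma}\label{lem:random}
Let $O$ be a uniformly random orthogonal matrix. Put $A=O\diag(a)O^\top$ and $v=rOe_1$, where $a_i\ge64\rho^2$ for all $i$ and $r\in[\frac12,\frac34]$. Then $E(A,v)\subset\frac78\Ball$, and every $x\in\Ball$ satisfies
\[
 \mathbb P\bigl(x\in E(A,v)\bigr)\le C\prod_{i=2}^na_i^{-1/2}.
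\]
If $r$ is uniform on $[\frac12,\frac34]$ and independent of $O$, the bound holds with the additional factor $a_1^{-1/2}$.
\end{lemma}
\begin{proof}
All semiaxes are at most $1/8$, which gives the inclusion. The vector $u=O^\top x$ is uniform on the sphere of radius $\|x\|$. If $x\in E(A,v)$, then
\[
 u_1\ge\tfrac38,\qquad |u_i|\le\rho a_i^{-1/2}\quad(i\ge2),\qquad |u_1-r|\le\rho a_1^{-1/2}.
\]
On the event $u_1\ge3/8$, the vector $(u_2,\dots,u_n)$ has density at most $C$. This proves the first bound. For uniform $r$, the last condition has probability at most $Ca_1^{-1/2}$ given $O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we take $f=f_0-\psi_{A,v}$ with $f_0$ fixed and $(A,v)$ random, so that success requires a query in $E=E(A,v)$. Suppose that each point lies in $E$ with probability at most $\delta$, and that the algorithm makes at most $N$ calls in expectation on every instance. By Markov's inequality it succeeds within $6N$ calls with probability at least $1/2$. Until its first query in $E$, it behaves as it does on $f_0$, where its queries are independent of $E$. Hence $1/2\le6N\delta$, that is, $N\ge1/(12\delta)$.

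In all three constructions the first three derivatives of $f$ are $O(\lambda^3)$, so they are bounded by $M$. The assumption that $b_1$ is large ensures that Lemma~\ref{lem:random} applies.

(a) Take $f_0(x)=\frac\lambda2\|x\|^2$, and use Lemma~\ref{lem:random} with $a_i=b_i+\lambda$ and uniform $r$. With $B=O\diag(b)O^\top$, inequality \eqref{eq:bump} gives $\nabla^2f\succeq\lambda I-A=-B$. The vector $v$ is an eigenvector of $A$ with eigenvalue $a_1\ge\lambda^2$, so
\begin{equation}\label{eq:radial}
 |\langle v,x-v\rangle|\le r\rho/\lambda\qquad(x\in E).
\end{equation}
On the boundary of $E$ we therefore have
\[
 f(x)=f_0(x)\ge f_0(v)+\lambda\langle v,x-v\rangle\ge f_0(v)-\rho=f(v)+3\rho.
\]
Thus a minimizer of $f$ on $E$ is a local minimizer whose $1$-basin lies in $E$. Here $\delta\le C/Q$.

(b) Take
\[
 f_0(x)=\log\bigl(1+e^{t(x)}\bigr),\qquad t(x)=\lambda\bigl(\|x\|^2-\tfrac14\bigr).
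\]
This function is positive, and $\nabla^2f_0(x)\succeq2\lambda(1+e^{-t(x)})^{-1}I$. Put $\tau=2/(1+e^\rho)$, and use Lemma~\ref{lem:random} with $a_i=b_i+\tau\lambda$ and $r=1/2$. Inequality \eqref{eq:radial} still holds, so $t(x)\ge2\lambda\langle v,x-v\rangle\ge-\rho$ on $E$. Hence $\nabla^2f\succeq\tau\lambda I-A=-B$ on $E$, while $\nabla^2f\succeq0$ elsewhere. Since $f(v)=\log2-4\rho<-1$ and $f>0$ outside $E$, every global $1$-minimizer lies in $E$. Here $\delta\le C\lambda/Q$.

(c) Fix $B$. Take $f_0(x)=\frac12\|x\|^2$, $A=B+I$, and $v$ uniform in $\Ball$. Then $\nabla^2f\succeq-B$, $f(v)<-1$, and $f\ge0$ outside $E$. Comparison of volumes gives $\delta\le\rho^n/K_1(b)$.
\end{proof}

\begin{remark}
The bound in (a) is not caused by the length of the output. Each instance differs from a strongly convex quadratic on a single ellipsoid. The same argument shows that order $Q$ calls are needed merely to distinguish it from that quadratic.
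\end{remark}

\section{Curvature dimension and unknown spectra}\label{sec:dimension}

We return to a general tolerance $\epsilon$. The notation $\widetilde\Theta$ suppresses powers of $\log(2M/\epsilon)$.

\begin{corollary}[Hidden curvature dimension]\label{cor:rank}
Let $X=\Ball$, $1\le d\le n$, $L\ge C\epsilon$ and $M\ge CL^{3/2}\epsilon^{-1/2}$. Consider the objectives that satisfy the derivative bounds of $\Fcal(b,M)$ and have a $C^2$ decomposition $f=g-h$, convex on $X$, in which $h$ has effective curvature dimension at most $d$ and $\nabla^2h\preceq LI$. The randomized oracle complexity of an $\epsilon$-complete list is
\[
 \widetilde\Theta\bigl((L/\epsilon)^{d/2}\bigr)\ \text{ if the curvature subspace is given},\qquad
 \widetilde\Theta\bigl((L/\epsilon)^{(n+d)/4}\bigr)\ \text{ if it is hidden}.
\]
In the hidden case, the complexity of global $\epsilon$-minimization lies between
\[
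 c\,(L/\epsilon)^{\max\{d/2,\,(n+d-2)/4\}}\quad\text{and}\quad C\,(L/\epsilon)^{(n+d)/4}\log^3(2M/\epsilon).
\]
\end{corollary}
\begin{proof}
Let $V$ be a $d$-dimensional subspace containing all Hessian ranges of $h$, and let $P_V$ be the orthogonal projection onto it. As in \cite{Pirani2026}, $\nabla^2h\preceq LP_V$, so $B=LP_V$ satisfies \eqref{eq:majorant}. Conversely, such a majorant gives the decomposition with $h(x)=\frac12x^\top Bx$. The class is therefore $\Fcal(b,M)$, where $b$ has $d$ entries equal to $L$ and the others zero. Up to constants, $K_\epsilon(b)=(L/\epsilon)^{d/2}$ and $Q_\epsilon(b)=(L/\epsilon)^{d/2+(n-d)/4}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:known}.
\end{proof}

\begin{corollary}[No loss from hiding]
Under the assumptions of Theorem~\ref{thm:lower}, suppose that $b_n\ge\sqrt{\epsilon b_1}$. Then both tasks have complexity $\widetilde\Theta(K_\epsilon(b))$, whether $B$ is given or hidden.
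\end{corollary}
\begin{proof}
In this case $Q_\epsilon(b)\le2^{n/2}K_\epsilon(b)$. Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower}(c).
\end{proof}

The eigenvalues need not be known either, if no stopping rule is required.

\begin{corollary}[Adaptation to the best majorant]
There is a randomized method that knows only $X$, $M$ and $\epsilon$ and has the following property. For every $b$ with $\epsilon\le b_1\le M$ and every $f\in\Fcal(b,M)$, its queries form an $\epsilon$-complete list after an expected number of at most $CQ_\epsilon(b)\log^{n+3}(2M/\epsilon)$ calls.
\end{corollary}
\begin{proof}
There are $O(\log^n(2M/\epsilon))$ nonincreasing vectors $b'$ with entries of the form $2^j\epsilon\le2M$, $j\ge0$. Run Algorithm~1 for all of them with derivative bound $2M$, giving one call to each run in turn. Rounding the entries of $b$ upward yields one such vector with $f\in\Fcal(b',2M)$ and $Q_\epsilon(b')\le3^{n/2}Q_\epsilon(b)$. Apply Theorem~\ref{thm:upper} to that run.
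\end{proof}

\begin{remark}[Scope]
The results count oracle calls in fixed dimension. They do not bound the work of maintaining $\Hcal$. The lower bounds are worst-case statements in which the third derivative may grow like $\epsilon^{-1/2}$, so they do not describe one fixed smooth objective as $\epsilon\to0$. For global minimization alone with $d<n$, Corollary~\ref{cor:rank} confines the exponent to an interval of length at most $1/2$ but does not determine it.
\end{remark}

\end{document}
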